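# Bias and Suboptimality in Optimized Value Function Estimates: A Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a discounted Markov decision process is often computed from one part of a database and evaluated on the rest. It tends to score higher on the first part than on the second (optimization bias), and its second score tends to fall short of the optimum for the whole database (suboptimality). We prove that when the size of the split is chosen uniformly, the mean bias is twice the mean suboptimality, up to a finite-sample remainder. The result holds for every database with bounded rewards. It needs no sampling model and no unique optimal policy, and the remainder depends only logarithmically on the numbers of states and actions. We also show that the bias, as a function of the split, determines the suboptimality at each split. The main tool is a Gaussian approximation of the control problem whose error is of the optimal order, up to a logarithm.

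*Key words:* value function; optimization bias; suboptimality; validation sample

## 1. Introduction

When a Markov decision process (MDP) is estimated from data and then optimized, the optimizer exploits the estimation errors. Mannor et al. (2007) measured this effect on the records of a catalog company. They split the records at random, computed a policy from a calibration sample, and evaluated it on the remaining validation sample. Their Table 3 reports the resulting bias and suboptimality, which they treat as separate problems.

In five of the seven rows of that table, the bias is within ten percent of twice the suboptimality. We ask whether this is a property of the catalog data or of the experiment itself. We show that, averaged over the size of the split, it is a property of the experiment. On any database where the effects of optimization exceed the second-order errors, the optimal value lies halfway between the mean calibration score and the mean validation score.

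### 1.1. Two Costs of Optimization

Bias is an error of reporting: the firm expects more than it will receive. Suboptimality is an error of choice: another policy would have earned more. The two can be very different. If two actions are equally good, choosing the one with the higher estimate creates bias and loses nothing. If one is much worse, it is rarely chosen, but each such choice is costly.

No fixed ratio can therefore hold at a single sample size. However, a decision that is nearly a tie in a small sample is a clear choice in a large one. We show that the two regimes offset each other, however the decisions at different states interact.

### 1.2. Literature

Related work falls into two groups. The first compares in-sample and out-of-sample performance. Smith and Winkler (2006) establish the sign of the bias. Mak et al. (1999) show that for sample averages the two expected scores bracket the optimum.

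A factor of two is familiar from Akaike (1974), from its extension to decision problems by Iyengar et al. (2023), and from the slope heuristics of Birgé and Massart (2007), surveyed by Arlot (2019). The proofs that we know rest on a quadratic expansion around the optimum, which a choice among finitely many policies does not have.

Ito et al. (2018) and Gupta et al. (2024) obtain the bias by differentiating an optimal value with respect to a perturbation of the data, and we use this idea. For a linear objective with Brownian noise, our identity is related to the fact that the average of forward and backward stochastic integrals obeys the chain rule (Föllmer et al. 1995).

The second group studies estimated MDPs. With $N$ observations per state-action pair and effective horizon $H$, the worst-case error is of order $\sqrt{H^3/N}$, up to logarithms (Azar et al. 2013, Agarwal et al. 2020, Li et al. 2024). Zurek and Chen (2026) determine the logarithm as well. These results bound the size of the two costs without determining how they are related. Limit laws are known for a fixed model (Shapiro 1991, Zhu et al. 2024), and Lu et al. (2026) handle ties by smoothing the Bellman equation.

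Our approximation identifies the leading term for the unmodified procedure, uniformly over all models, with an error of order $H^2/N$ times a logarithm. Its proof borrows the leave-one-out construction of Agarwal et al. (2020) and the total variance argument of Sobel (1982) and Azar et al. (2013). The new ingredient is a pair of penalized Bellman equations that enclose the validation score.

### 1.3. Overview

We describe the experiment in §2 and illustrate the question in §3. The approximation and the factor of two are derived in §4. In §5 we show how far the results can be improved, and §6 concludes. The longer proofs are in the appendices.

## 2. A Formal Statement of the Problem

There are $m$ states, a finite action set $A$, and a discount factor $\alpha\in(0,1)$. Let $H=1/(1-\alpha)$. Policies are stationary and deterministic, and there are $K=|A|^m$ of them.

A *database* contains $N_i^a\ge N\ge1$ records for each state $i$ and action $a$. A record $(r,j)$ consists of a reward $r\in[0,1]$ and a next state $j$. The database is fixed, and we assume nothing about how it was generated.

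Any subset of the records defines an MDP by averaging. A pair with no records is given zero reward and a self-transition. The whole database defines the *full model*, with transition matrices $P^\pi$. For a vector $V$, let $(TV)_i^a$ be the average of $r+\alpha V_j$ over the records of $(i,a)$. The optimal value function $Y$ of the full model satisfies $Y_i=\max_a(TY)_i^a$.

Following Mannor et al. (2007), we summarize a value function by its average under a fixed probability vector $\mu$, called the *average value function* (AVF). We write $Y^*=\mu^\top Y$.

Given a share $q\in(0,1)$, each record is independently placed in the calibration sample with probability $q$, and otherwise in the validation sample. The samples define operators $T^{\rm cal}$ and $T^{\rm val}$. Let $\hat\pi$ be optimal at every state of the calibration model, with ties broken by any fixed rule. Let $Y_{\rm cal}$ and $Y_{\rm val}$ be its AVFs in the two models. The *bias* and the *suboptimality* are

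$$b(q)=\mathbb E[Y_{\rm cal}-Y_{\rm val}],\qquad s(q)=\mathbb E[Y^*-Y_{\rm val}],$$

where the expectation is over the split. Their averages are

$$\bar b=\int_0^1b(q)\,dq,\qquad \bar s=\int_0^1s(q)\,dq.$$

Drawing $q$ uniformly is the same as drawing the size of the calibration sample uniformly and then drawing a random subset of that size.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. We write

$$L=\log(2m|A|N),\qquad t=\sqrt{\frac{1-q}{q}},\qquad \kappa=\sqrt{\frac{HL}{q(1-q)N}}.$$

Our remainders are expressed through

$$\delta(q)=H\min\{\kappa,\kappa^2\},\qquad \rho=\frac{H^2L\log(2N)}{N}.$$

Using $\delta\le H\kappa$ within distance $HL/N$ of the endpoints and $\delta\le H\kappa^2$ elsewhere gives

$$\int_0^1\delta(q)\,dq\le C\rho. \tag{1}$$

## 3. An Illustration

Table 1 lists the means reported by Mannor et al. (2007, Table 3), as percentages of $Y^*$, together with their ratios.

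**Table 1. Bias and Suboptimality in the Catalog Data**

| $\alpha$ | 0.500 | 0.900 | 0.925 | 0.950 | 0.980 | 0.991 | 0.996 |
|---|---|---|---|---|---|---|---|
| Bias | 1.19 | 1.66 | 1.59 | 1.83 | 1.59 | 1.14 | 0.42 |
| Suboptimality | 0.64 | 0.84 | 0.77 | 0.96 | 0.87 | 0.69 | 0.38 |
| Ratio | 1.86 | 1.98 | 2.06 | 1.91 | 1.83 | 1.65 | 1.11 |

An informal calculation shows what to expect. Take one state and two actions whose AVFs in the full model differ by $\gamma$. Let $\sigma$ be the usual standard error of this difference. Under a normal approximation, the calibration sample misstates the difference by $t\sigma Z$, with $Z$ standard normal. The validation sample is its complement, and so misstates it by $-\sigma Z/t$.

The worse action is chosen when $Z>z=\gamma/(t\sigma)$. With $\varphi$ and $\Phi$ the normal density and distribution function,

$$b(q)\approx(t+1/t)\,\sigma\varphi(z),\qquad s(q)\approx\gamma(1-\Phi(z))+\sigma\varphi(z)/t.$$

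As $\gamma$ varies, the ratio of these expressions takes every value in $(1,1/q]$. Yet their integrals over $q$ are

$$\sigma\,\frac{1-\Phi(\gamma/\sigma)}{\varphi(\gamma/\sigma)}\qquad\text{and}\qquad\frac\sigma2\,\frac{1-\Phi(\gamma/\sigma)}{\varphi(\gamma/\sigma)},$$

and these are in the ratio two for every $\gamma$.

A general MDP presents three difficulties. There are exponentially many correlated policies. Their values are nonlinear in the data. Finally, $Y_{\rm val}$ jumps whenever $\hat\pi$ changes, and for a fixed database the validation sample is not independent of $\hat\pi$.

## 4. Analysis

### 4.1. A Gaussian Approximation for the Control Problem

For an array $w=(w_i^a)$, let $X^\pi w$ denote $(I-\alpha P^\pi)^{-1}$ applied to the vector $(w_i^{\pi(i)})_i$, and let $w(\pi)=\mu^\top X^\pi w$. Define the gaps

$$g_i^a=Y_i-(TY)_i^a\ge0.$$

Then $g(\pi)$ is the amount by which the AVF of $\pi$ falls short of $Y^*$ in the full model.

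Let $v_i^a$ be the variance of $r+\alpha Y_j$ over the records of $(i,a)$. Let $\zeta_i^a$ be independent centered normal variables with variances $v_i^a/N_i^a$. These variances are the entries of the matrix $W$ of Mannor et al. (2007, Equation (13)), computed for each action at the optimal value function. Define

$$F(t)=\max_\pi\,[\,t\zeta(\pi)-g(\pi)\,],\qquad f(t)=\mathbb E F(t).$$

Thus $F(t)$ is the change in the optimal AVF when the rewards of the full model are perturbed by $t\zeta$.

The function $f$ is convex, and $f(0)=0$. It is nonnegative, as we see by inserting an optimal policy. It is Lipschitz with constant

$$M=\mathbb E\max_\pi|\zeta(\pi)|\le C\sqrt{H^3L/N}. \tag{2}$$

This bound and the next proposition are proved in Appendix A.

**Proposition 4.1.** *For every database and every $q$, the split and $\zeta$ can be constructed on one probability space so that*

$$\mathbb E\,|Y_{\rm cal}-Y^*-F(t)|\le C\delta(q), \tag{3}$$

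$$\mathbb E\,|Y_{\rm val}-Y^*+x/t+y|\le C\delta(q). \tag{4}$$

*Here $(x,y)$ is a random convex combination of points $(\zeta(\pi),g(\pi))$, taken over policies that satisfy*

$$t\zeta(\pi)-g(\pi)\ge F(t)-\eta,\qquad \eta=C(1-q)\delta(q). \tag{5}$$

The proposition does not say which policy is chosen, since that can depend on arbitrarily small changes in the data. Near-optimality in the sense of (5) is all that we need.

**Corollary 4.1.** *For every $q$ and every $|h|\le1/2$,*

$$|b(q)-s(q)-f(t)|\le C\delta(q), \tag{6}$$

$$h\,b(q)\le\frac{f((1+h)t)-f(t)}{1-q}+C\delta(q). \tag{7}$$

*If $f$ is differentiable at $t$, then also*

$$\Big|b(q)-\frac{tf'(t)}{1-q}\Big|\le CK^2\delta(q). \tag{8}$$

**Proof.** Inequality (6) follows from (3). By (5), $F(t)-\eta\le tx-y\le F(t)$. Since $t+1/t=t/(1-q)$, Equations (3) and (4) give

$$\Big|b(q)-\frac{t\,\mathbb Ex}{1-q}\Big|\le C\delta(q). \tag{9}$$

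We also have $(1+h)tx-y\le F((1+h)t)$. Hence $htx\le F((1+h)t)-F(t)+\eta$, and taking expectations proves (7).

For (8), let $\tilde\pi$ attain $F(t)$. Then $\mathbb E\zeta(\tilde\pi)$ is a subgradient of $f$ at $t$, and so equals $f'(t)$. For a pair of policies, put $\Gamma=g(\pi)-g(\pi')$ and $Z=t\zeta(\pi)-t\zeta(\pi')$. By (5),

$$t\,|x-\zeta(\tilde\pi)|\le\eta+\sum_{\pi,\pi'}|\Gamma|\,\mathbf 1\{|Z-\Gamma|\le\eta\}.$$

Each summand has mean at most $2\eta$. This is immediate if $|\Gamma|\le2\eta$ or $Z\equiv0$. Otherwise it holds because every centered normal density is at most $1/(4|z|)$ at $z$, and $|z|\ge|\Gamma|/2$ on the relevant interval. Combining this with (9) proves (8). □

### 4.2. The Factor of Two

Our main result bounds $\bar b-2\bar s$. This difference equals $\mathbb E[Y_{\rm cal}+Y_{\rm val}]-2Y^*$ when $q$ is uniform.

**Theorem 4.1.** *For every database, $\bar s\ge-C\rho$ and*

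$$|\bar b-2\bar s|\le C\min\Big\{\rho+\sqrt{|\bar s|\,\rho},\ K^2\rho\Big\}.$$

*In particular, $\bar b/\bar s\to2$ along every sequence of databases for which $\bar s/\rho\to\infty$.*

The state space, the action set, and the discount factor may all vary along the sequence. Up to logarithms, $\rho$ is $H^2/N$, whereas $\bar s$ can be of order $\sqrt{H^3/N}$ (see §5).

**Proof.** Since $q=1/(1+t^2)$, we have

$$|dq|=\frac{2t\,dt}{(1+t^2)^2},\qquad\frac{|dq|}{1-q}=\frac{2\,dt}{t(1+t^2)}.$$

Let $\bar f=\int_0^1f(t)\,dq\ge0$, and put $k=1+h$. The integrals below converge because $0\le f(t)\le Mt$. Substituting $u=kt$ in the term containing $f(kt)$, we obtain

$$\begin{aligned}
\int_0^1\frac{f(kt)-f(t)}{1-q}\,dq
&=\int_0^\infty\frac{2f(u)}{u}\Big(\frac{k^2}{k^2+u^2}-\frac1{1+u^2}\Big)du\\
&=\int_0^\infty(k^2-1)\,\frac{1+u^2}{k^2+u^2}\,f(u)\,\frac{2u\,du}{(1+u^2)^2}\\
&\le(k^2-1)\bar f.
\end{aligned}$$

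The last step holds for both signs of $h$, because $(1+u^2)/(k^2+u^2)$ is at most one when $k\ge1$ and at least one when $k\le1$. Integrating (7) and using (1) now gives

$$h(\bar b-2\bar f)\le h^2\bar f+C\rho\qquad(|h|\le1/2).$$

Taking $h=\pm\min\{1/2,\sqrt{\rho/\bar f}\}$ yields

$$|\bar b-2\bar f|\le C\Big(\rho+\sqrt{\bar f\rho}\Big). \tag{10}$$

Integrating (6) gives $|\bar b-\bar s-\bar f|\le C\rho$. Together with (10), this implies

$$\bar s\ge\bar f/2-C\rho\qquad\text{and}\qquad|\bar b-2\bar s|\le|\bar b-2\bar f|+C\rho. \tag{11}$$

Thus $\bar s\ge-C\rho$ and $\bar f\le2|\bar s|+C\rho$, and the first bound follows from (10).

For the second bound, integration by parts gives

$$\int_0^1\frac{tf'(t)}{1-q}\,dq=\int_0^\infty\frac{2f'(t)}{1+t^2}\,dt=2\bar f.$$

By (8), $|\bar b-2\bar f|\le CK^2\rho$, and we apply (11). □

The factor of two is the exponent in $k^2$. Multiplying the noise by $k$ is the same as dividing the odds $q/(1-q)$ by $k^2$, whatever the structure of the MDP.

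The theorem concerns the quantities that the experiment measures. When the database is large enough to identify an optimal policy, it carries over to the process that generated the data.

**Corollary 4.2.** *Suppose that the records are drawn independently from an MDP with rewards in $[0,1]$, with the counts $N_i^a$ fixed, and that $\hat\pi$ depends only on the calibration sample. Let $J(\pi)$ be the AVF of $\pi$ in that MDP, and let $J^*=\max_\pi J(\pi)$. Suppose that some policy attaining $J^*$ is optimal for the full model with probability at least $1-1/N$. With $q$ uniform, define*

$$b^\circ=\mathbb E[Y_{\rm cal}-J(\hat\pi)],\qquad s^\circ=\mathbb E[J^*-J(\hat\pi)].$$

*Then $|b^\circ-2s^\circ|\le C(\rho+\sqrt{s^\circ\rho})$.*

The corollary and the next two results are proved in Appendix B.

### 4.3. A Single Calibration Share

The bias at one share does not determine the suboptimality there. The bias at that share and all larger shares does.

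**Theorem 4.2.** *For every database and every $q$ with $\omega:=\kappa^2\log(2N)\le1$,*

$$\Big|\,s(q)-b(q)+\int_q^1\frac{b(u)}{2u}\,du\,\Big|\le CH\min\{\omega^{3/4},\,K^2\omega\}.$$

If the bias is inversely proportional to the share, the formula gives $s(q)\approx(1+q)b(q)/2$. The next proposition shows that this behavior arises when near-ties are evenly spread, for example by varying the cost of a mailing.

**Proposition 4.2.** *Fix a database, and subtract a cost $\lambda$ from every reward of one action. Suppose that for all $\lambda\ne\lambda_0$ close to $\lambda_0$, the rewards lie in $[0,1]$ and exactly one policy attains $Y^*$. Repeat each record $n$ times, and let $I_n=[\lambda_0-n^{-1/4},\lambda_0+n^{-1/4}]$. There is a number $\beta\ge0$ such that, for every $q$,*

$$n\int_{I_n}b(q)\,d\lambda\to\frac{2\beta}{q},\qquad n\int_{I_n}s(q)\,d\lambda\to\frac{(1+q)\beta}{q}.$$

*Moreover, $\beta>0$ unless $\zeta(\pi)$ is almost surely the same for all policies attaining $Y^*$ at $\lambda_0$.*

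The limiting ratio is $2/(1+q)$. Mannor et al. (2007) describe their calibration sample both as 20% of the data and as about eight million observations, out of 164 million. These descriptions give ratios of 1.67 and 1.91, respectively. The first five ratios in Table 1 average 1.93.

The last two ratios are lower. They occur at the discount factors for which those authors find the largest fixed-policy bias, and our remainder includes that bias.

## 5. Examples

We first examine the size of the remainder. Both results of this section are proved in Appendix C.

**Proposition 5.1.** *Let $H\ge2$ be an integer, and let $N\ge CH$ be a multiple of $2H$.*

*(a) There is a database with two states and one action for which*

$$|\bar b-2\bar s|\ge cH^2\log(N/H)/N.$$

*(b) There is a database with two states and two actions for which*

$$\bar s\ge c\sqrt{H^3/N}-C\rho.$$

For fixed numbers of states and actions and $N\ge H^2$, part (a) shows that Theorem 4.1 is optimal up to the factor $L$. The same is true of the integral over $q$ of the error in (3), because $f=0$ when there is one action.

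We next ask whether the two curves satisfy further relations. Corollary 4.1 expresses both through one nonnegative convex function that vanishes at zero. Every such function with finitely many linear pieces occurs in the limit, up to scale.

**Proposition 5.2.** *Let $f_0(t)=\max_{a\in A}(c_at-\gamma_a)$, where $|A|\ge2$, $c_a\ge0$, and $\min_a\gamma_a=0$. For each $\alpha$, there are a number $\beta>0$ and a sequence of databases with $N\to\infty$ such that*

$$\sqrt N\,b(q)\to\frac{\beta\,tf_0'(t)}{1-q},\qquad\sqrt N\,(b(q)-s(q))\to\beta f_0(t)$$

*whenever $f_0$ is differentiable at $t$.*

## 6. Concluding Remarks

Optimization bias and suboptimality are governed by one convex function, the expected gain from perturbing the rewards of the full model. The bias is given by its slope, and the difference between the two costs by its height. Their ratio at a single share depends on the database. The ratio of their averages is two whenever the suboptimality is large compared with $\rho$.

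This bears on the question, raised by Mannor et al. (2007), of how to divide the data. By Theorem 4.2, the effect of the calibration share on the validation score is determined by its effect on the bias.

The results have three limitations. We do not know whether the square-root term in Theorem 4.1 can be reduced when the number of policies is large. We have not computed the constants. Finally, we did not have the catalog data, so the comparison in §4.3 shows consistency with the published table and is not a test of the theory.

## Appendix A

**Proof of Proposition 4.1.** Inequalities between arrays or vectors are entrywise. Define

$$\|w\|_\pi=\big\|X^\pi|w|\big\|_\infty.$$

The rows of $(I-\alpha P^\pi)^{-1}$ are nonnegative and sum to $H$. Hence $\|\sqrt w\|_\pi\le\sqrt{H\|w\|_\pi}$ for $w\ge0$. Also $\|g\|_\pi\le H$, because $X^\pi g$ is the difference between $Y$ and the value function of $\pi$.

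For a vector $\Delta$, let $u[\Delta]_i^a$ be the variance of $\alpha\Delta_j$ over the records of $(i,a)$. Let

$$\theta[\Delta]_i^a=\Delta_i-\alpha P_i^a\Delta,$$

where $P_i^a$ is the transition row of the full model. Note that $X^\pi\theta[\Delta]=\Delta$ for every $\pi$.

**Lemma A.1.** *For every $\pi$, we have $\|v\|_\pi\le3H^2$. If $w$ is either the positive or the negative part of $\theta[\Delta]$, then*

$$\sqrt{\|u[\Delta]\|_\pi}\le2\big(\|\Delta\|_\infty+\|w\|_\pi\big).$$

**Proof.** Squares of vectors are taken entrywise. Convexity gives $(r+\alpha Y_j)^2\le H+\alpha Y_j^2$. The mean of $r+\alpha Y_j$ is $Y_i-g_i^a$. Therefore

$$v\le H-\theta[Y^2]+2Hg.$$

Applying $X^\pi$ gives $X^\pi v\le H^2-Y^2+2H^2\le3H^2$.

Next write $\theta=\theta[\Delta]$ and $D=\|\Delta\|_\infty$. The mean of $\alpha\Delta_j$ is $\Delta_i-\theta_i^a$, so

$$u[\Delta]\le-\theta[\Delta^2]+2D|\theta|.$$

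We have $|\theta|=2w\mp\theta$, and hence $X^\pi|\theta|\le D+2\|w\|_\pi$. It follows that $X^\pi u[\Delta]\le2D(D+2\|w\|_\pi)$, which implies the claim. □

Write $\zeta_i^a=\sqrt{v_i^a/N_i^a}\,Z_i^a$ with $Z_i^a$ standard normal. By the lemma,

$$\|\zeta\|_\pi\le\sqrt{3H^3/N}\,\max_{i,a}|Z_i^a|\qquad\text{for every }\pi. \tag{A1}$$

Since $\mathbb E\max_{i,a}(Z_i^a)^2\le CL$, this proves (2).

We now enclose the validation score. Let $\hat Y$ be the optimal value function of the calibration model, and let

$$\hat g_i^a=\hat Y_i-(T^{\rm cal}\hat Y)_i^a.$$

These gaps are nonnegative, and they vanish on the actions of $\hat\pi$. Define $U^+$ and $U^-$ by

$$U_i^+=\max_a\big[(T^{\rm val}U^+)_i^a-N\hat g_i^a\big],\qquad U_i^-=\min_a\big[(T^{\rm val}U^-)_i^a+N\hat g_i^a\big]. \tag{A2}$$

Both right-hand sides are contractions. They preserve $[0,H]^m$, because each state has an action with zero gap. Let $\pi^+$ and $\pi^-$ attain the maximum and the minimum.

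Inserting the actions of $\hat\pi$ in (A2) shows that the validation value function of $\hat\pi$ lies between $U^-$ and $U^+$. Equation (A2) also gives $N\hat g\le H$ on the actions of $\pi^\pm$, so that

$$\|\hat g\|_{\pi^\pm}\le H^2/N. \tag{A3}$$

Unlike the validation value function, $U^\pm$ are Lipschitz functions of $\hat g$. This permits a leave-one-out argument. Define

$$\varepsilon=T^{\rm cal}\hat Y-T\hat Y,\qquad\varepsilon^\pm=T^{\rm val}U^\pm-TU^\pm,$$

$$e=\varepsilon-t\zeta,\qquad e^\pm=\varepsilon^\pm+\zeta/t.$$

Put $\Delta=\hat Y-Y$ and $\Delta^\pm=U^\pm-Y$. Let $\ell_1=L/(qN)$ and $\ell_2=L/((1-q)N)$. Until Step 3, assume that $\kappa\le c_0$, where $c_0\le1$ is a sufficiently small absolute constant. This implies $H\le N$.

**Lemma A.2.** *The split and $\zeta$ can be coupled so that the following hold with probability at least $1-N^{-2}$. Each sample contains at least half its expected number of records of every pair, $\max_{i,a}|Z_i^a|\le C\sqrt L$, and*

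$$|e|\le C\Big(\sqrt{u[\Delta]\,\ell_1}+H\ell_1\Big),\qquad|e^\pm|\le C\Big(\sqrt{u[\Delta^\pm]\,\ell_2}+H\ell_2\Big).$$

**Proof.** We use at most $Cm|A|N^6$ events. By enlarging constants, each can be made to fail with probability at most $e^{-C'L}$ for any prescribed $C'$. A union bound then gives the stated probability. The bound on the $Z_i^a$ is the normal tail bound.

Fix $(i,a)$, and let $I_k$ indicate that its $k$th record is used for calibration. Let $n_1$ and $n_2$ be the numbers of its records in the two samples. By Bernstein's inequality,

$$\Big|\frac{n_1}{qN_i^a}-1\Big|\le C\sqrt{\ell_1}\le\frac12,\qquad\Big|\frac{n_2}{(1-q)N_i^a}-1\Big|\le C\sqrt{\ell_2}\le\frac12. \tag{A4}$$

For a function $\chi$ on these records, with mean $\bar\chi$ and $|\chi|\le H$, put

$$\Sigma(\chi)=\sum_k(I_k-q)(\chi_k-\bar\chi).$$

The two sample means of $\chi$ are $\bar\chi+\Sigma(\chi)/n_1$ and $\bar\chi-\Sigma(\chi)/n_2$. For fixed $\chi$, Bernstein's inequality gives

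$$|\Sigma(\chi)|\le C\Big(\sqrt{q(1-q)N_i^a\operatorname{var}(\chi)L}+HL\Big). \tag{A5}$$

For $V\in\{\hat Y,U^+,U^-\}$, split $r+\alpha V_j$ into $\chi^0=r+\alpha Y_j$ and $\alpha(V-Y)_j$. We treat the two parts in turn.

For the first part we use the one-dimensional case of Zaitsev (1987, Theorem 1.1), in the coupling form given by Strassen's theorem. If $\Sigma$ is a sum of independent centered variables, each bounded in absolute value by $B$, then for every $z>0$ it can be coupled with a centered normal variable $G$ of the same variance so that

$$\Pr(|\Sigma-G|>z)\le Ce^{-cz/B}.$$

Applying this independently to each pair gives

$$\big|\Sigma(\chi^0)-\sqrt{q(1-q)}\,N_i^a\zeta_i^a\big|\le CHL.$$

Thus $\Sigma(\chi^0)/(qN_i^a)$ is within $CH\ell_1$ of $t\zeta_i^a$. By (A5), its absolute value is at most $CH\sqrt{\ell_1}$. By (A4), replacing $qN_i^a$ with $n_1$ changes it by at most $CH\ell_1$. In the same way, $-\Sigma(\chi^0)/n_2$ is within $CH\ell_2$ of $-\zeta_i^a/t$.

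For the second part, take $(\tau,\tau')\in[0,H]^2$. Let $z(\tau)$ have $i$th coordinate $\tau$ and solve the calibration optimality equations at all other states. Let $z^\pm(\tau,\tau')$ have $i$th coordinate $\tau'$ and solve (A2) at all other states, with the gaps computed from $z(\tau)$. These vectors lie in $[0,H]^m$ and do not depend on how the records of state $i$ are split. By uniqueness,

$$\hat Y=z(\hat Y_i),\qquad U^\pm=z^\pm(\hat Y_i,U_i^\pm).$$

By contraction, $z$ is 1-Lipschitz in the maximum norm, so its gaps are 2-Lipschitz. Hence $z^\pm$ is $2NH$-Lipschitz in $\tau$ and 1-Lipschitz in $\tau'$. A grid of mesh at most $N^{-2}$, with at most $CN^6$ points, therefore approximates all three vectors within $3H/N$.

Condition on the split at the other states, and apply (A5) to $\alpha(z-Y)_j$ and $\alpha(z^\pm-Y)_j$ at every grid point. Rounding to the grid changes each mean and standard deviation by at most $3H/N$. Dividing by $n_1$ or $n_2$ and adding the two parts proves the lemma. □

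In Steps 1 and 2 we work on the event of Lemma A.2.

*Step 1: The calibration score.* Put $\kappa_1=\sqrt{H\ell_1}$, so that $H\kappa_1^2=(1-q)\delta(q)$. By (A1), $\|t\zeta\|_\pi\le CH\kappa_1$ for every $\pi$. The definitions give $\theta[\Delta]=\varepsilon+\hat g-g$, and hence

$$\Delta=X^\pi(\varepsilon+\hat g-g)\qquad\text{for every }\pi. \tag{A6}$$

The negative part of $\theta[\Delta]$ is at most $|\varepsilon|+g$. Lemmas A.1 and A.2 therefore give

$$\|e\|_\pi\le C\kappa_1\big(\|\Delta\|_\infty+\|\varepsilon\|_\pi+\|g\|_\pi+H\kappa_1\big).$$

Substitute $\|\varepsilon\|_\pi\le CH\kappa_1+\|e\|_\pi$. For small $c_0$, the term $\|e\|_\pi$ can be absorbed on the left, leaving

$$\|e\|_\pi\le C\kappa_1\big(\|\Delta\|_\infty+\|g\|_\pi+H\kappa_1\big). \tag{A7}$$

We use (A7) twice. First, the bounds $\|\Delta\|_\infty\le H$ and $\|g\|_\pi\le H$ give $\|\varepsilon\|_\pi\le CH\kappa_1$ for every $\pi$. Let $\pi^*$ be optimal at every state of the full model. By (A6),

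$$X^{\pi^*}\varepsilon\le\Delta\le X^{\hat\pi}\varepsilon,$$

so $\|\Delta\|_\infty\le CH\kappa_1$. Equations (A3) and (A6) then give

$$\|g\|_\pi\le CH\kappa_1\qquad\text{for }\pi\in\{\hat\pi,\pi^+,\pi^-\}. \tag{A8}$$

Let $\tilde\pi$ be optimal at every state for the transitions of the full model and the rewards $t\zeta-g$. It attains $F(t)$. It also satisfies the bound in (A8), because $X^{\tilde\pi}(t\zeta-g)\ge X^{\pi^*}(t\zeta)$.

A second use of (A7) gives $\|e\|_\pi\le CH\kappa_1^2$ for these four policies. By (A6),

$$Y_{\rm cal}-Y^*=t\zeta(\pi)-g(\pi)+\hat g(\pi)+e(\pi).$$

Take $\tilde\pi$ for a lower bound, and any $\pi\in\{\hat\pi,\pi^+,\pi^-\}$ for an upper bound. Using (A3), we obtain

$$F(t)-CH\kappa_1^2\le Y_{\rm cal}-Y^*\le t\zeta(\pi)-g(\pi)+CH\kappa_1^2.$$

Thus $|Y_{\rm cal}-Y^*-F(t)|\le C\delta(q)$, and $\pi^\pm$ satisfy (5).

*Step 2: The validation score.* By (A1), $\|\zeta/t\|_\pi\le CH\kappa$ for every $\pi$. On the actions of $\pi^\pm$,

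$$\theta[\Delta^\pm]=\varepsilon^\pm-g\mp N\hat g.$$

Consequently,

$$X^{\pi^-}(\varepsilon^--g)\le\Delta^-\le\Delta^+\le X^{\pi^+}(\varepsilon^+-g). \tag{A9}$$

On the actions of $\pi^+$, the positive part of $\theta[\Delta^+]$ is at most $|\varepsilon^+|$. On those of $\pi^-$, the negative part of $\theta[\Delta^-]$ is at most $|\varepsilon^-|+g$. We apply the two lemmas and absorb as in (A7). Using $H\ell_2\le\kappa^2$ and (A8), we obtain

$$\|e^\pm\|_{\pi^\pm}\le C\kappa\big(\|\Delta^\pm\|_\infty+H\kappa\big). \tag{A10}$$

Since $\|\Delta^\pm\|_\infty\le H$, this gives $\|\varepsilon^\pm\|_{\pi^\pm}\le CH\kappa$. Then (A8) and (A9) give $\|\Delta^\pm\|_\infty\le CH\kappa$, and (A10) improves to $\|e^\pm\|_{\pi^\pm}\le CH\kappa^2$.

Now average (A9) under $\mu$, and recall that $\mu^\top U^-\le Y_{\rm val}\le\mu^\top U^+$. The result is

$$-\frac{\zeta(\pi^-)}t-g(\pi^-)-C\delta(q)\le Y_{\rm val}-Y^*\le-\frac{\zeta(\pi^+)}t-g(\pi^+)+C\delta(q).$$

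Some convex combination $(x,y)$ of the points of $\pi^+$ and $\pi^-$ therefore satisfies $|Y_{\rm val}-Y^*+x/t+y|\le C\delta(q)$.

*Step 3: The remaining cases.* If $\kappa>c_0$, use any coupling. In that case, and also off the event of Lemma A.2, let $(x,y)=(\zeta(\tilde\pi),g(\tilde\pi))$, so that (5) holds. The quantities inside the expectations in (3) and (4) are at most

$$2H+(t+1/t)\max_\pi|\zeta(\pi)|.$$

Since $t+1/t=(q(1-q))^{-1/2}$, Equation (A1) bounds the root mean square of this variable by $CH(1+\kappa)$. For $\kappa>c_0$, this is at most $C\delta(q)$. For $\kappa\le c_0$, the Cauchy–Schwarz inequality bounds the contribution of the exceptional event by $CH/N\le C\delta(q)$. □

## Appendix B

**Proof of Corollary 4.2.** We first show that the estimated AVF of a fixed policy has bias at most $CH^2L/n$ if each pair has at least $n$ independent records, where $1\le n\le N$. This is trivial when $HL/n>c_0^2$.

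Otherwise, repeat Step 1 of Appendix A with the generating MDP in place of the full model and with one action, so that $g=\hat g=0$. Replace $t\zeta$ by the centered array $\xi=\hat TY-TY$, where $\hat T$ is the sample operator, and take $\ell_1=L/n$. Outside an event of probability $n^{-2}$, Bernstein's inequality gives $|\xi|\le C(\sqrt{v\ell_1}+H\ell_1)$. The grid argument of Lemma A.2 gives the same bound on $e=\varepsilon-\xi$ as before.

Step 1 then shows that the AVF error is within $CH^2L/n$ of $\xi(\pi)$, which has mean zero. On the exceptional event, the AVF error and $\xi(\pi)$ are bounded in absolute value by $H$ and $H^2$. This proves the claim.

Given the split, the validation records are independent of $\hat\pi$. When $\kappa\le c_0$, the claim and (A4) give

$$\big|\mathbb E[Y_{\rm val}-J(\hat\pi)\mid q]\big|\le C\delta(q).$$

For $\kappa>c_0$ this bound is trivial. The claim and the hypothesis also give $|\mathbb EY^*-J^*|\le CH^2L/N+H/N$.

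By (1), $\mathbb E\bar b$ and $\mathbb E\bar s$ are therefore within $C\rho$ of $b^\circ$ and $s^\circ$. Since $\bar s\ge-C\rho$, we have $\mathbb E|\bar s|\le s^\circ+C\rho$. Take expectations in Theorem 4.1 and apply Jensen's inequality. □

**Proof of Theorem 4.2.** Let $I=\int_q^1b(u)\,du/(2u)$. Under the substitution $\tau=\sqrt{(1-u)/u}$, the measure $du/(2u(1-u))$ becomes $d\tau/\tau$. Multiply (7), at share $u$, by $1/(2u)$ and integrate. Since $\rho/q\le H\omega$, Equation (1) gives

$$hI\le\int_0^t\frac{f((1+h)\tau)-f(\tau)}{\tau}\,d\tau+CH\omega=\int_t^{(1+h)t}\frac{f(\tau)}\tau\,d\tau+CH\omega.$$

The derivative of $f(\tau)/\tau$ lies in $[0,M/\tau]$ almost everywhere. The last integral is therefore within $2Mth^2$ of $hf(t)$. By (2), $Mt\le CH\sqrt\omega$. Taking $h=\pm\omega^{1/4}/2$ gives

$$|I-f(t)|\le CH\omega^{3/4}.$$

Integrating (8) in the same way gives $|I-f(t)|\le CK^2H\omega$. Finally, (6) shows that $b(q)-s(q)$ is within $CH\omega$ of $f(t)$. □

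**Proof of Proposition 4.2.** Let $\Pi_0$ be the set of policies attaining $Y^*$ at $\lambda_0$. Every AVF is affine in $\lambda$. Hence, close to $\lambda_0$ on each side, a single policy $\pi_\pm$ attains $Y^*$, and

$$g(\pi)=\gamma_\pm(\pi)\,|\lambda-\lambda_0|\qquad(\pi\in\Pi_0),$$

where $\gamma_\pm(\pi)>0$ for $\pi\ne\pi_\pm$. Outside $\Pi_0$, the gaps $g(\pi)$ are bounded away from zero.

The law of $\sqrt n\,\zeta$ does not depend on $n$ and is continuous in $\lambda$. Let $\zeta^0$ have this law at $\lambda_0$. For $\lambda=\lambda_0\pm z/\sqrt n$ with $z>0$,

$$\sqrt n\,f(t)\to\mathbb E\max_{\pi\in\Pi_0}\big[t\zeta^0(\pi)-z\gamma_\pm(\pi)\big].$$

Moreover,

$$0\le f(t)\le\sum_{\pi\ne\pi_\pm}\mathbb E\big[t\zeta(\pi)-t\zeta(\pi_\pm)-g(\pi)\big]_+.$$

For fixed $t$, this bounds $\sqrt nf(t)$ by a function with Gaussian decay in $z$, uniformly for $z\le n^{1/4}$ and large $n$. By dominated convergence and the substitution $z\mapsto tz$,

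$$n\int_{I_n}f(t)\,d\lambda\to\beta t^2,\qquad\beta=\sum_\pm\int_0^\infty\mathbb E\max_{\pi\in\Pi_0}\big[\zeta^0(\pi)-z\gamma_\pm(\pi)\big]\,dz.$$

The integrand is continuous and nonnegative. It is positive at zero unless the variables $\zeta^0(\pi)$, $\pi\in\Pi_0$, coincide almost surely.

Now integrate (7) over $I_n$, noting that $n|I_n|\delta(q)\to0$. Let $n\to\infty$, and then let $h\to0$ from each side. This gives

$$n\int_{I_n}b(q)\,d\lambda\to\frac{2\beta t^2}{1-q}=\frac{2\beta}q.$$

By (6), the limit for $s(q)$ is $2\beta/q-\beta t^2=(1+q)\beta/q$. □

## Appendix C

**Proof of Proposition 5.1.** (a) Each state has $N$ records. State 0 is absorbing with reward zero. State 1 has reward one, and a fraction $p=1/H$ of its records lead to state 0, while the rest return to state 1. Let $\mu$ be concentrated on state 1. Then $Y^*=1/d$, where $d=1-\alpha+\alpha p\le2/H$. With one action the two samples play symmetric roles, so $\bar b=0$.

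For uniform $q$, the number $n$ of validation records of state 1 is uniform on $\{0,\dots,N\}$. Let $\hat p$ be the fraction of them that lead to state 0, with $\hat p=p$ if $n=0$. Put $D=\alpha(\hat p-p)$. Then $Y_{\rm val}=1/(d+D)$ unless some state has no validation record, an event of probability at most $2/(N+1)$.

Condition on $n$. Then $\mathbb ED=0$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\frac1{d+D}-\frac1d=\frac1{d^2}\,\mathbb E\frac{D^2}{d+D}\ge\frac{(\mathbb ED^2)^2}{d^2\,(d\,\mathbb ED^2+\mathbb ED^3)}$$

whenever $\mathbb ED^2>0$. The left-hand side is nonnegative for every $n$. For $H\le n\le N/2$, the hypergeometric moments satisfy

$$\mathbb ED^2=\frac{\alpha^2p(1-p)}n\,\frac{N-n}{N-1}\ge\frac1{16Hn},$$

$$\mathbb ED^3=\frac{\alpha(1-2p)(N-2n)}{n(N-2)}\,\mathbb ED^2\le\frac{\mathbb ED^2}H.$$

For these $n$, the lower bound is at least $H^2/(192n)$. Therefore

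$$-\bar s\ge\frac1{N+1}\Big(\frac{H^2}{192}\log\frac N{2H}-2H\Big),$$

which proves (a) when $N/H$ exceeds an absolute constant.

(b) Add a second action with the same records. All gaps vanish, and $\zeta(\pi)=\zeta_1^{\pi(1)}/d$. Also,

$$v_1^a=\alpha^2p(1-p)/d^2\ge H/32.$$

Hence $f(t)\ge ct\sqrt{H^3/N}$. Since $t\ge1$ for $q\le1/2$, the claim follows from (11). □

**Proof of Proposition 5.2.** Let $N$ be even, and give every pair $N$ records. The states are a root, an absorbing state with reward zero, and a block of $N$ states for each action. Let $\mu$ be concentrated on the root.

Action $a$ at the root has reward $1-\beta\gamma_a/\sqrt N$, with one record leading to each state of block $a$. At a state of block $a$, every action leads to the absorbing state. Half of its rewards are $1/2+\sigma_a$ and half are $1/2-\sigma_a$. Here $\sigma_a=\beta c_a/(\alpha\nu)$, and $\nu>0$ is the expected maximum of $|A|$ independent standard normal variables. Choose $\beta$ small enough that all rewards lie in $[0,1]$.

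Every block state has value $1/2$, so $v=0$ at the root. Therefore

$$\sqrt N\,F(t)=\max_a\Big[\frac{\alpha t\sigma_a}N\sum_{j\in\text{block }a}\max_{a'}Z_j^{a'}-\beta\gamma_a\Big].$$

By the law of large numbers in $L^1$, $\sqrt Nf(t)\to\beta f_0(t)$. Since $L=O(\log N)$, we have $\sqrt N\,\delta(q)\to0$. The two limits follow from (6) and (7), on letting $N\to\infty$ and then $h\to0$ from each side. □
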